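# Convergence of iterated dual ϕ-divergence estimates in exponential families: the symmetric concave case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual ϕ-divergence estimate depends on an escort parameter. We feed the estimate back as its own escort, and ask for which divergences this iteration converges in every regular exponential family, for every nondegenerate sample and from every starting point. We settle the question for the symmetric $\mathcal C^4$ divergences whose dual criterion is concave in the log-likelihood ratio. Up to scale, exactly one of them has this property: the uniform average of the power divergences with index in $[0,1]$. If the total mass is a free parameter, the solutions are exactly the Beta$(\nu,\nu)$ averages with $1/2\le\nu\le1$. In these cases the limit is the maximum likelihood estimate. All the other divergences of the class, among them those of Hellinger, Jensen–Shannon and Jeffreys, have periodic orbits on some finite sample space.

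**Résumé**

Nous itérons l'estimateur dual en le prenant pour son propre paramètre d'escorte. Parmi les divergences symétriques de classe $\mathcal C^4$ à critère dual concave, nous déterminons celles pour lesquelles cette itération converge dans toute famille exponentielle régulière, pour tout échantillon non dégénéré et tout point de départ.

## Version française abrégée

Notons $\psi_\nu$ la moyenne des divergences de puissance sous la loi bêta de paramètres $(\nu,\nu)$. Dans la classe ci-dessus, et à un facteur près, seule $\psi_1$ assure toujours la convergence (Théorème 2.1). Si la masse totale est un paramètre libre, les solutions sont les $\psi_\nu$ avec $1/2\le\nu\le1$ (Théorème 2.2). La convergence vient d'une fonction de Liapounov explicite. Réciproquement, l'absence d'orbites périodiques impose une équation de Bessel.

## 1. Introduction and notations

Consider positive densities $p_\theta$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\lambda$, and a sample $X_1,\dots,X_n$ with empirical measure $P_n$. Integrals are written $Pf$. From the dual representation of the divergence generated by a convex function $\varphi$, Keziou [8] obtained the criterion

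$$P_nm(\theta,\alpha):=P_\alpha\,\varphi'\Big(\frac{p_\alpha}{p_\theta}\Big)-P_n\Big[\frac{p_\alpha}{p_\theta}\varphi'\Big(\frac{p_\alpha}{p_\theta}\Big)-\varphi\Big(\frac{p_\alpha}{p_\theta}\Big)\Big];\tag{1}$$

see also [3] and [9]. Its maximizer in $\theta$ is the dual ϕ-divergence estimate (DϕE) $\hat\theta_n(\alpha)$. Its supremum $\hat\phi_n(\alpha)\ge0$ estimates the divergence between $P_\alpha$ and the true law. The minimizers of $\hat\phi_n$ are the minimum dual ϕ-divergence estimates (MDϕE's).

The "escort" $\alpha$ has to be chosen. The DϕE is efficient when $\alpha$ is the true parameter ([8], Theorem 2.2), and Cherfi [4] recommends a preliminary estimate as escort. Since the DϕE is itself such an estimate, one is led to the iteration

$$\alpha_{k+1}\in\arg\max_{\theta\in\Theta}P_nm(\theta,\alpha_k).\tag{2}$$

Which divergences make (2) converge? For $\varphi(x)=-\log x+x-1$ the escort plays no role, and one step gives the maximum likelihood estimate (MLE). We study the symmetric divergences, which are the equality case of a necessary condition for convergence (Proposition 2.3).

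Broniatowski [2] studies the coincidence of the MDϕE and the MLE in exponential families; this concerns the fixed points of (2). The iteration itself appears in machine learning, where (1) is a noise-contrastive criterion with noise law $P_\alpha$ (Pihlaja, Gutmann and Hyvärinen [11]). Goodfellow [6] and Xu [13] take the current model as noise, and observe that the gradient at $\theta=\alpha$ is that of the likelihood. Zheng et al. [15] train generative models by a version of (2) for the Jensen–Shannon divergence, and identify the optimum when the model is unrestricted. We know of no published theorem on global convergence of (2) in general exponential families for a symmetric divergence.

The answer involves the power divergences of Cressie and Read [5], defined by $\varphi_\gamma''(x)=x^{\gamma-2}$ and $\varphi_\gamma(1)=\varphi_\gamma'(1)=0$. For $\nu>0$, let $\pi_\nu$ be the Beta$(\nu,\nu)$ law, and set

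$$\psi_\nu:=\int_0^1\varphi_\gamma\,\pi_\nu(d\gamma).$$

In particular, with $I_0$ the modified Bessel function,

$$\psi_1''(x)=\frac{x-1}{x^2\log x},\qquad \psi_{1/2}''(x)=x^{-3/2}I_0\big(\tfrac12\log x\big).$$

Our proofs borrow three ideas. The search for cycles with circulant symmetry is used by Goujaud, Taylor and Dieuleveut [7] for the heavy-ball method. The alternative between cycles and multipliers comes from control theory; see Zames and Falb [14] and Seiler and Carrasco [12]. The logarithmic mean, which underlies $\psi_1$, serves as a discrete chain rule in Maas [10].

## 2. Results

### 2.1. Divergences and models

Throughout, $\varphi$ satisfies the following conditions.

(C.1) $\varphi$ is $\mathcal C^4$ on $(0,\infty)$, $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$.

(C.2) $x\varphi''(x)$ is nonincreasing and $x^2\varphi''(x)$ is nondecreasing.

Condition (C.2) says that both terms of (1) are concave in $\log(p_\theta/p_\alpha)$. It holds for $\varphi_\gamma$ with $0\le\gamma\le1$ and for all mixtures of these, which include the Hellinger and Jeffreys divergences and every $\psi_\nu$. It also holds for the Jensen–Shannon divergence, $\varphi''(x)=2/(x+x^2)$. The reversed divergence, generated by $\tilde\varphi(x):=x\varphi(1/x)$, satisfies (C.1)–(C.2) whenever $\varphi$ does. We call $\varphi$ *symmetric* if $\tilde\varphi=\varphi$. Every $\psi_\nu$ is symmetric.

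Let $T$ be a statistic with values in $\mathbb R^d$, and let $\Lambda(\theta):=\log\int e^{\langle\theta,T\rangle}d\lambda$. We assume that the family is regular and the sample nondegenerate, in the following sense.

(C.3) The set $\{\Lambda<\infty\}$ is open and nonempty. The points $T(X_i)$ lie in the support of $\lambda\circ T^{-1}$ and affinely span $\mathbb R^d$.

The *normalized model* is $p_\theta=e^{\langle\theta,T\rangle-\Lambda(\theta)}$, with $\Theta=\{\Lambda<\infty\}$. This is the setting of [8]. The *extended model* is $p_\theta=e^{\sigma+\langle\theta',T\rangle}$, with $\theta=(\sigma,\theta')\in\Theta=\mathbb R\times\{\Lambda<\infty\}$. There the mass of $P_\theta$ is free, as in noise-contrastive estimation. In both models put

$$\ell(\theta):=P_n\log p_\theta-P_\theta1+1 .$$

This is the log-likelihood or its Poisson transform [1], and its maximizer gives the MLE.

An *orbit* is a sequence satisfying (2), with any choice of maximizers. A *cycle* is a nonconstant periodic orbit along which every maximizer is unique.

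### 2.2. The normalized model

**Theorem 2.1.** *Let $\varphi$ be symmetric and satisfy* (C.1)–(C.2).

(1) *Let $\varphi=\psi_1$. In every normalized model satisfying* (C.3), *the DϕE exists for every escort. Along every orbit, $\ell(\alpha_k)$ is nondecreasing and $\alpha_k$ converges to the MLE.*

(2) *Let $\varphi\ne\psi_1$. Then there is a cycle in some normalized model satisfying* (C.3), *on a finite space all of whose points occur in the sample.*

### 2.3. The extended model

**Theorem 2.2.** *Let $\varphi$ be symmetric and satisfy* (C.1)–(C.2).

(1) *Let $\varphi=\psi_\nu$ with $1/2\le\nu\le1$. In every extended model satisfying* (C.3), *the DϕE exists for every escort. Along every orbit,*

$$\mathcal L_k:=(1-\nu)\,\hat\phi_n(\alpha_k)-(2\nu-1)\,\ell(\alpha_k)$$

*is nonincreasing and $\alpha_k$ converges to the MLE.*

(2) *For every other $\varphi$, there is a cycle in some extended model satisfying* (C.3), *on a finite space all of whose points occur in the sample.*

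**Remark 1.** The two ends of the interval correspond to two principles of estimation. For $\nu=1$, each step improves the likelihood. For $\nu=1/2$, each step improves the criterion $\hat\phi_n$ that defines the MDϕE.

**Remark 2.** The samples that produce the cycles have positive probability under every law of the family. We do not claim that they are typical, or that the cycles are attracting.

### 2.4. The role of symmetry

**Proposition 2.3.** *Let $\varphi$ satisfy* (C.1)–(C.2). *If $\varphi''(x)>\tilde\varphi''(x)$ for some $x>1$, then there are cycles of period two in a normalized model and in an extended model satisfying* (C.3).

If $\varphi$ is not symmetric, this proposition applies to $\varphi$ or to $\tilde\varphi$. Hence symmetry can be turned into a conclusion.

**Corollary 2.4.** *Under* (C.1)–(C.2), *all orbits of both $\varphi$ and $\tilde\varphi$ converge, in all normalized models satisfying* (C.3), *if and only if $\varphi=\psi_1$. For extended models, the condition is $\varphi=\psi_\nu$ with $1/2\le\nu\le1$.*

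We do not classify the nonsymmetric divergences for which only one of the two directions converges.

## 3. Proofs

### 3.1. Preliminaries

Put $g(t):=e^{-2t}\varphi''(e^{-t})$ and $h(t):=e^tg(t)$. Let $G$ and $H$ be their primitives vanishing at $0$. With $u:=\log(p_\theta/p_\alpha)$, formula (1) reads

$$P_nm(\theta,\alpha)=P_nG(u)-P_\alpha H(u).\tag{3}$$

By (C.2), $g'\le0\le h'$. Thus $h(t)$ lies between $1$ and $e^t$, and

$$G(t)\le t\le H(t)\le e^t-1.\tag{4}$$

Since $h'-e^tg'=h>0$, the derivatives $g'$ and $h'$ never vanish together. Symmetry of $\varphi$ means that $g(t)=h(-t)$. In that case $G(t)=-H(-t)$ and $h'(0)=1/2$.

Let $V\simeq\mathbb R^{d+1}$ be the space of affine functions of $T$. By (C.3), an element of $V$ that vanishes on the sample, or $\lambda$-a.e., is zero. The bound $p_\alpha h(u)\le p_\alpha+p_\theta$ and dominated convergence show that (3) and its $\theta$-gradient are continuous on $\Theta^2$. The critical points in $\theta$ are characterized by

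$$P_n[g(u)v]=P_\alpha[h(u)v].\tag{5}$$

Here $v$ ranges over $V$ in the extended model, and over $\{v\in V:P_\theta v=0\}$ in the normalized model.

**Lemma 3.1.** *Assume* (C.3) *and let $\mathcal K\subset(0,\infty)^n$ be compact. There are $c,C>0$ such that*

$$\frac1n\sum_ia_iv(X_i)-\int e^vd\lambda\le C-c\|v\|\qquad(a\in\mathcal K,\ v\in V).$$

*If the left side is bounded below along a sequence $a^{(k)}\in\mathcal K$, $v_k=\log p_{\theta_k}$, then $(\theta_k)$ is relatively compact in $\Theta$.*

*Proof.* Suppose that $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to v$, and divide the left side by $\|v_k\|$. If $\lambda(v>0)>0$, the quotient tends to $-\infty$ by Fatou's lemma. Otherwise $v\le0$ on the sample, with at least one strict inequality, so the quotient has a negative upper limit. This proves the bound. In the second assertion, $v_k$ and $\int e^{v_k}d\lambda$ are bounded, and Fatou's lemma places all limit points in $\Theta$. ∎

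Thus the strictly concave function $\ell$ has compact superlevel sets and satisfies $\ell(\theta)\le C-c|\theta|$. The MLE is the unique solution of $P_\theta v=P_nv$, $v\in V$. Passing to the limit in (5) gives the following criterion.

(∗) *A relatively compact orbit with $\log(p_{\alpha_{k+1}}/p_{\alpha_k})\to0$ in $V$ converges to the MLE.*

For $\varphi=\psi_\nu$ we have $h(t)=\int e^{\gamma t}\pi_\nu(d\gamma)$. Hence $h'>0$, $h(-\infty)=0$ and $e^{t/2}\le h(t)\le(1+e^t)/2$.

**Lemma 3.2.** *For $\varphi=\psi_\nu$,*

$$t(h''-h')+\nu(2h'-h)=0,\tag{6}$$

$$(1-\nu)\big[H(t)-e^tH(-t)\big]=th(t)-(2\nu-1)(e^t-1).\tag{7}$$

*If $\nu\le1$, there is $c>0$ such that*

$$h(-t)=e^{-t}h(t)\ge ct^{-\nu}\qquad(t\ge1).\tag{8}$$

*Proof.* Integration by parts gives $t\int\gamma(1-\gamma)e^{\gamma t}d\pi_\nu=\nu\int(2\gamma-1)e^{\gamma t}d\pi_\nu$, which is (6). By (6) and $e^th(-t)=h(t)$, both sides of (7) solve
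$$y''-y'=(1-\nu)(2h'-h),\qquad y(0)=0,\quad y'(0)=2(1-\nu).$$
Finally, $h(t)\ge e^{t-1}\pi_\nu([1-1/t,1])$ gives (8). ∎

### 3.2. Convergence

*Proof of Theorem 2.1(1).* Fix $\alpha$ and put $\delta:=P_nu=\ell(\theta)-\ell(\alpha)$. By Lemma 3.1,
$$-P_\alpha u=-\delta+\langle\theta-\alpha,P_nT-P_\alpha T\rangle\le C(1+|\delta|).$$
By Jensen's inequality and (4), the criterion is at most $-H(-\delta)+C(1+|\delta|)$. This tends to $-\infty$ as $\delta\to-\infty$. The superlevel sets of $\ell$ being compact, a maximizer $\theta$ exists.

Let $K:=P_\theta u\ge0$. Equation (5) with $v=u-K$ gives
$$P_n[uh(-u)]-P_\alpha[uh(u)]=K\big(P_nh(-u)-P_\alpha h(u)\big).$$
Here $th(t)=e^t-1$, so the left side is $P_n[1-e^{-u}]$. On the right, $P_\alpha h(u)\le1$ and $h(-u)\ge1-u/2$. Therefore

$$(1+K/2)\big(\ell(\theta)-\ell(\alpha)\big)\ge P_n[e^{-u}-1+u]\ge0.$$

So $\ell$ is nondecreasing along an orbit, and the orbit is relatively compact. The numbers $K$ are then bounded, and the increments of $\ell$ tend to $0$. It follows that $u\to0$ on the sample, hence in $V$, and (∗) applies. ∎

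*Proof of Theorem 2.2(1). Existence.* As a function of $u\in V$, (3) is concave and upper semicontinuous, with values in $[-\infty,\infty)$. It tends to $-\infty$ along each ray $sv$, $v\neq0$. Indeed, both terms are at most linear in $s$, by (4). If some $v(X_i)<0$, then $P_nG(sv)/s\to-\infty$. Otherwise $P_\alpha(v>0)>0$, and $P_\alpha H(sv)/s\to\infty$.

So (3) has a maximizer $u\in V$. For $0<s<1$,
$$P_\alpha\frac{H(u)-H(su)}{1-s}\le P_n\frac{G(u)-G(su)}{1-s},$$
and the integrand on the left is at least $u$. Fatou's lemma gives $P_\alpha[uh(u)]<\infty$. By (8), $P_\alpha e^u<\infty$, so $u$ corresponds to a point of $\Theta$.

*Monotonicity.* Let $\alpha,\theta,\zeta$ be the terms of ranks $k,k+1,k+2$ of an orbit. Put $u:=\log(p_\theta/p_\alpha)$ and $u^+:=\log(p_\zeta/p_\theta)$. Equation (5) reads

$$P_n[h(-u)v]=P_\alpha[h(u)v]=P_\theta[h(-u)v]\qquad(v\in V).\tag{9}$$

Call $I$ the common value for $v=u$. Let $\beta(s,t):=H(s)-H(t)-h(t)(s-t)$, which is positive for $s\ne t$. Define the nonnegative numbers
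$$R_k:=P_n\beta(-u^+,-u)+P_\theta\beta(u^+,-u),\qquad S_k:=P_n[u(1-h(-u))].$$

In $\hat\phi_n(\theta)=-P_nH(-u^+)-P_\theta H(u^+)$, expand both terms around $-u$. By (9), the terms linear in $u^+$ cancel, which leaves
$$\hat\phi_n(\theta)=-P_nH(-u)-P_\theta H(-u)-2I-R_k.$$
Consequently
$$\hat\phi_n(\theta)-\hat\phi_n(\alpha)=P_\alpha[H(u)-e^uH(-u)]-2I-R_k.$$
On the other hand, $\ell(\theta)-\ell(\alpha)=I+S_k-P_\alpha[e^u-1]$. Combining these two formulas with (7), we obtain

$$\mathcal L_{k+1}-\mathcal L_k=-(1-\nu)R_k-(2\nu-1)S_k\le0.\tag{10}$$

Since $\hat\phi_n\ge0$ and $\ell$ is bounded above, the right side tends to $0$.

*The case $\nu>1/2$.* By (10), $\ell(\alpha_k)$ is bounded below, so the orbit is relatively compact. Also $S_k\to0$, so $u\to0$ on the sample. We conclude by (∗).

*The case $\nu=1/2$.* Let $\chi(t):=\beta(0,t)=th(t)-H(t)$. By (9) and (10),
$$P_n\chi(-u)+P_\alpha\chi(u)=\hat\phi_n(\alpha)\le\hat\phi_n(\alpha_0).$$
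The function $\chi(t)=\int_0^t(h(t)-h(s))\,ds$ tends to infinity at $+\infty$, and also at $-\infty$ by (8). So the weights $a:=h(-u)$ at the sample points stay in a compact subset of $(0,\infty)$.

Take $v:=\log(p_{\alpha_0}/p_\alpha)$. By (4) and convexity, $e^v-1\ge H(v)\ge h(u)v-\chi(u)$. Integrating against $P_\alpha$ and using (9), we get
$$P_n[a\log p_\alpha]-P_\alpha1\ge P_n[a\log p_{\alpha_0}]-P_{\alpha_0}1-\hat\phi_n(\alpha_0).$$
By Lemma 3.1, the orbit is relatively compact.

Now $R_k\to0$. By Fatou's lemma, every limit point of $(u,u^+)$ satisfies $u^+=u$ on the sample and $u^+=-u$ $\lambda$-a.e. Both equalities then hold in $V$, so $u=0$. Again (∗) applies. ∎

### 3.3. Cycles and multipliers

The normalized criterion need not be concave. The next lemma identifies its maximizer when almost all the mass lies at one point.

**Lemma 3.3.** *Let $\mathcal X$ be finite. For a sequence $\varepsilon\to0$, let $Q^\varepsilon$ and $P^\varepsilon$ be positive probability vectors on $\mathcal X\cup\{*\}$, and let $T^\varepsilon$ be a statistic with $T^\varepsilon(*)=0$. Suppose that $Q^\varepsilon/\varepsilon\to Q$, $P^\varepsilon/\varepsilon\to P$ and $T^\varepsilon\to T$ on $\mathcal X$, and that*
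$$\Gamma(\theta):=Q\,G(\langle\theta,T\rangle)-P\,H(\langle\theta,T\rangle)$$
*has a negative definite Hessian everywhere. Let $J_\varepsilon$ be the criterion with empirical measure $Q^\varepsilon$ and escort $P^\varepsilon$, in the family of laws proportional to $e^{\langle\theta,T^\varepsilon\rangle}P^\varepsilon$. If $\theta^\varepsilon$ is a bounded sequence of critical points of $J_\varepsilon$, then $\theta^\varepsilon$ is the unique maximizer of $J_\varepsilon$ for small $\varepsilon$.*

*Proof.* The function
$$\bar J(\sigma,\theta):=Q^\varepsilon G(\sigma+\langle\theta,T^\varepsilon\rangle)-P^\varepsilon H(\sigma+\langle\theta,T^\varepsilon\rangle)$$
is concave and vanishes at the origin. We have $J_\varepsilon(\theta)=\bar J(\sigma_\varepsilon(\theta),\theta)$, where $\sigma_\varepsilon(\theta):=-\log P^\varepsilon e^{\langle\theta,T^\varepsilon\rangle}$ is $O(\varepsilon)$ in $\mathcal C^2$ on compact sets.

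The contribution $j(\sigma)$ of the point $*$ to $\bar J$ satisfies $j(0)=0$ and $j'(\sigma)=g(\sigma)(Q^\varepsilon(*)-e^\sigma P^\varepsilon(*))$. Hence $\sup j=O(\varepsilon^2)$, and $j\circ\sigma_\varepsilon=O(\varepsilon^2)$ in $\mathcal C^2$ on compact sets. It follows that $J_\varepsilon/\varepsilon\to\Gamma$ in the same sense. In particular $\Gamma$ has a critical point, so it tends to $-\infty$ at infinity.

Choose $R>\sup|\theta^\varepsilon|$ with $\Gamma\le-2$ on $\{|\theta|=R\}$. For some $\sigma_0>0$ and all small $\varepsilon$, we have $\bar J\le-\varepsilon$ on $\{|\sigma|\le\sigma_0,\ |\theta|=R\}$. On $\{|\sigma|=\sigma_0,\ |\theta|\le R\}$, $\bar J$ tends uniformly to $G(\sigma)-H(\sigma)<0$. Thus $\bar J$ is negative on the boundary of this cylinder and, by concavity, outside it. So $J_\varepsilon(\theta)<0=J_\varepsilon(0)$ for $|\theta|\ge R$, while $J_\varepsilon$ is strictly concave for $|\theta|\le R$. ∎

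Fix $N\ge2$ and take indices modulo $N$. Let $L:=\{f\in\mathbb R^N:\sum f_j=0\}$. For $f\in\mathbb R^N$ and $c\in L$, put
$$u_k:=f_{k+1}-f_k,\qquad M_k:=e^{f_k}h(u_k),\qquad v_k:=\sum_jc_jf_{k+j}.$$
A *multiplier of period $N$* is a nonzero $c\in L$ such that, for all $f\in\mathbb R^N$,

$$\sum_kg(u_k)v_k\le0,\tag{11}$$

$$\sum_kM_kv_k\ge0.\tag{12}$$

Adding a constant to $f$ affects neither inequality, so it suffices to check them on $L$.

**Proposition 3.4.** *Let $\varphi$ satisfy* (C.1)–(C.2). *If there is no multiplier of period $N$, then there are cycles of period $N$ in an extended model and in a normalized model. Both satisfy* (C.3), *on finite spaces all of whose points occur in the sample.*

*Proof.* Let $\tau$ be the shift, $(\tau f)_j=f_{j+1}$. Define maps from $L$ to $\mathbb R\times L$ by
$$A(f):=\sum_kg(u_k)\,(1,\tau^kf),\qquad B(f):=\sum_kM_k\,(1,\tau^kf).$$
Suppose that a linear form $(c_*,c)\in\mathbb R\times L$ is nonpositive on $A(L)$ and nonnegative on $B(L)$. Since $A(0)=B(0)=(N,0)$, we have $c_*=0$. Then $c$ satisfies (11)–(12), so $c=0$. Therefore $A(L)$ and $-B(L)$ generate $\mathbb R\times L$ as a convex cone.

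Choose $y_1,\dots,y_r\in L$ such that the $A(y_i)$ and $-B(y_i)$ already generate this cone. By adding points, we may assume three further properties:

- the $y_i$ affinely span $L$;
- the $B(y_i)$ span $W:=\operatorname{span}B(L)$;
- the ranges of the differentials $DA(y_i)$ span the same space as those of all $DA(f)$, $f\in L$.

Writing $\sum_i(B(y_i)-A(y_i))$ as a nonnegative combination of the generators, we find $q_i>0$ and $\lambda_i>0$ with

$$\sum_iq_iA(y_i)-\sum_i\lambda_iB(y_i)=0.\tag{13}$$

Rescale so that $N\sum q_i=1$.

The differential of the left side of (13) with respect to the variables $(y_i,\lambda_i)$ is onto. Indeed, its range contains $W$. Since $DB$ takes its values in $W$, it also contains the range of every $DA(f)$, and hence every $A(f)-A(0)$. As $A(0)\in W$, it contains $A(L)\cup B(L)$. By the implicit function theorem, we may thus make the $q_i$ rational while keeping (13), the normalization, positivity, the affine spanning and the surjectivity.

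*The extended model.* Take $\mathcal X:=\{1,\dots,r\}\times\mathbb Z/N\mathbb Z$. At the point $(i,k)$, let $T$ equal $\tau^ky_i$, let $\lambda$ have mass $\lambda_i$, and let $P_n$ have mass $q_i$. Define $p_{\alpha_k}:=e^{T_k}$, where $T_k$ is the $k$th coordinate of $T$. These $N$ densities are distinct.

Equation (13) is exactly (5) for the step from $\alpha_0$ to $\alpha_1$. By shift invariance, (5) holds at every step. The second derivative of the criterion in the direction $v\ne0$ is $P_n[g'(u)v^2]-P_\alpha[h'(u)v^2]$. It is negative, because both measures charge every point and $g'$, $h'$ never vanish together. So $(\alpha_k)$ is a cycle.

*The normalized model.* Add a point $*$, and use the statistic equal to $(1,T)$ on $\mathcal X$ and to $0$ at $*$. The mass $Z:=\int_{\mathcal X}e^{T_k}d\lambda$ does not depend on $k$. For small rational $\varepsilon>0$, put
$$Q^\varepsilon:=(1-\varepsilon)\delta_*+\varepsilon P_n,\qquad P_k^\varepsilon:=(1-\varepsilon Z)\delta_*+\varepsilon e^{T_k}\lambda,\qquad \eta:=\frac{1-\varepsilon}{1-\varepsilon Z}-1.$$
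As $\eta=O(\varepsilon)$, the implicit function theorem lets us move the $(y_i,\lambda_i)$ by $O(\varepsilon)$ so that the left side of (13) equals $\eta\int_{\mathcal X}e^{T_1}(1,T)\,d\lambda$.

The function $u:=\log(dP^\varepsilon_{k+1}/dP^\varepsilon_k)$ vanishes at $*$, and we have
$$Q^\varepsilon[g(u)v]-P_k^\varepsilon[h(u)v]=\eta\,P_{k+1}^\varepsilon v\qquad(v\in V).$$
For $v(*)=0$ this is the equation just solved, up to a shift. For $v=\mathbf 1_{\{*\}}$ it is the definition of $\eta$. Taking $v$ centered under $P^\varepsilon_{k+1}$ gives (5). The Hessian condition of Lemma 3.3 holds as in the extended model, so $(P_k^\varepsilon)$ is a cycle for small $\varepsilon$. ∎

### 3.4. Multipliers force a Bessel equation

**Proposition 3.5.** *Let $\varphi$ be symmetric and satisfy* (C.1)–(C.2). *If there is a multiplier of every even period $N\ge6$, then $\varphi=\psi_\nu$ for some $\nu\in[1/2,1]$.*

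*Proof. Step 1: signs.* The function $M(x,y):=xh(\log(y/x))$ is symmetric, and $M_k=M(e^{f_k},e^{f_{k+1}})$. It extends continuously to $[0,\infty)^2$ by $M(x,0)=M(0,x)=h_0x$, where $h_0:=h(-\infty)$. Divide (12) by $|f_j|$ and let $f_j\to-\infty$. By continuity,
$$\sum_kM(x_k,x_{k+1})\,c_{j-k}\le0\qquad\text{whenever }x\in[0,\infty)^N,\ x_j=0.$$
Taking for $x$ the indicators of $\{0\}$ and of $\{0,1\}$, we find

$$h_0(c_1+c_2)\le0,\qquad\text{and}\qquad c_j\le0\ \ (j\ne0,1)\ \text{ if }h_0=0.\tag{14}$$

*Step 2: a limiting multiplier.* We shall write $v_k=\sum_jb_ju_{k+j}$ and put $\hat b_N(\xi):=\sum_jb_je^{ij\xi}$. We show that, after scaling and along a subsequence, $\hat b_N$ converges locally uniformly on $(0,2\pi)$ to an absolutely convergent Fourier series $\hat b$ with real coefficients. There are two cases.

*(a) Suppose that $h$ is not polynomially bounded on $[1,\infty)$.* Then $\limsup_{t\to\infty}h(t)/h(qt)=\infty$ for each $q\in(0,1)$. The increments $u$ range over $L$, and there is a unique representation
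$$v_0=\sum_{j=1}^{N-1}a_j(u_0-u_j).$$
Suppose that $u_0=-1$ and $u_k\ge-q$ for $k\ne0$. Then (11), applied to $tu$, gives $h(t)v_0\le h(qt)\sum_{k\ne0}|v_k|$, whence $v_0\le0$. By continuity, $v_0\le0$ also when $u_j=N-1$ for one $j\neq0$ and all other increments are $-1$. This says that $a_j\ge0$.

Scale so that $\sum a_j=1$. Then $c_1=1+a_1$, and $c_j=a_j-a_{j-1}$ for $2\le j\le N-1$. Since $c_1+c_2>0$, (14) gives first $h_0=0$ and then $a_1\ge a_2\ge\cdots$. In particular $a_j\le1/j$.

Now $\hat b_N(\xi)=1-\sum_ja_je^{ij\xi}$, and Abel summation bounds the sum over $j\ge J$ by $1/(J|\sin(\xi/2)|)$. A diagonal extraction gives the limit $\hat b(\xi)=1-\sum_{j\ge1}a_j^\infty e^{ij\xi}$. The $a_j^\infty$ are nonnegative and nonincreasing, with sum at most $1$. Hence

$$0\le\hat b(0)\le1\le\hat b(\pi).\tag{15}$$

*(b) Suppose that $h$ is polynomially bounded on $[1,\infty)$.* Then $h_0=0$, because $h(-t)=e^{-t}h(t)$. Fix $j\notin\{-1,0,1,2\}$. Take $f_0=f_1=0$, $f_j=t$, and $f_i=-\varepsilon t$ elsewhere. Since $M_k=e^{\min(f_k,f_{k+1})}h(|u_k|)$, we have $M_0=1$ and $M_k\to0$ for $k\ne0$ as $t\to\infty$. Divide (12) by $t$, let $t\to\infty$ and then $\varepsilon\to0$. This gives $c_j\ge0$, so $c_j=0$ by (14).

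Thus $v_k=b_{-1}u_{k-1}+b_0u_k+b_1u_{k+1}$. Scale so that $\sum|b_j|=1$, and extract a nonzero limit $\hat b$. As $\sum v_k=0$ and $g'(0)=-1/2$, expanding (11) at $f=0$ gives $\sum u_kv_k\ge0$. With $u_k=\cos k\xi$, this yields $\operatorname{Re}\hat b_N(\xi)\ge0$ for the multiples $\xi$ of $2\pi/N$ in $(0,2\pi)$. Hence

$$\hat b(0)\ge0,\qquad\hat b(\pi)\ge0.\tag{16}$$

These two numbers cannot both vanish. Otherwise the limiting $v_k$ would be a nonzero multiple of $u_{k-1}-u_{k+1}$. Apply (11) to the consecutive increments $(t,t,-2t)$, all others being zero, and then to $(-2t,t,t)$. In the limit, the two sums are opposite multiples of $t(2g(t)+g(-2t)-3)$, so this expression vanishes for all $t$. It follows that $g(4^kt)-1=4^k(g(t)-1)$ for all $k\geq0$. This is impossible, since $g>0$ and $g'(0)<0$.

*Step 3: the second variation at alternating sequences.* The function $\omega(t):=e^{-t/2}h(t)$ is even, and $M_k=e^{(f_k+f_{k+1})/2}\omega(u_k)$. At $f_k=-(-1)^kt/2$ we have
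$$u_k=(-1)^kt,\qquad v_k=\hat b_N(\pi)(-1)^kt,\qquad M_k=\omega(t).$$
So (12) is an equality there, and its second variation must be nonnegative.

Replace $f$ by $f+\varepsilon z$, and put $s_k:=(z_k+z_{k+1})/2$ and $w_k:=z_{k+1}-z_k$. Note that $\sum s_kw_k=0$ and $\sum(-1)^ks_k^2=-\frac14\sum(-1)^kw_k^2$. With $\omega$ and its derivatives evaluated at $t$, the coefficient of $\varepsilon^2$ in (12) is

$$\sum_k\big(\omega s_k+(-1)^k\omega'w_k\big)\sum_jb_jw_{k+j}+\tfrac12\,\hat b_N(\pi)\,t\Big(\omega''-\frac\omega4\Big)\sum_k(-1)^kw_k^2.\tag{17}$$

Let $\xi\in(0,\pi/2)$ be a multiple of $2\pi/N$, and take $z_k=x\cos k\xi+y(-1)^k\sin k\xi$ with $x,y$ real. Writing $C=\cos(\xi/2)$ and $S=\sin(\xi/2)$, we have
$$s_k=\big(xC-(-1)^kyS\big)\cos\big((k+\tfrac12)\xi\big),\qquad w_k=-2\big(xS+(-1)^kyC\big)\sin\big((k+\tfrac12)\xi\big).$$
Substitute in (17) and divide by $NSC$. With $\hat b^{(1)}=\hat b_N(\xi)$ and $\hat b^{(2)}=\hat b_N(\xi+\pi)$, orthogonality of characters gives
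$$\omega\big(y^2\operatorname{Im}\hat b^{(2)}-x^2\operatorname{Im}\hat b^{(1)}\big)+2xy\Big[\omega'\operatorname{Re}\big(\hat b^{(1)}+\hat b^{(2)}\big)+\hat b_N(\pi)\,t\Big(\omega''-\frac\omega4\Big)\Big]\ge0.$$
By Step 2, the same inequality holds for $\hat b$ and every $\xi\in(0,\pi/2)$. Now let $\xi\to0$. The imaginary parts tend to $0$, and $xy$ can have either sign. Therefore, for all $t$,

$$\hat b(\pi)\,t\Big(\omega''-\frac\omega4\Big)+\big(\hat b(0)+\hat b(\pi)\big)\omega'=0.\tag{18}$$

*Step 4: conclusion.* If $\hat b(\pi)=0$, then $\hat b(0)>0$ and $\omega\equiv1$. Otherwise put $2\nu:=1+\hat b(0)/\hat b(\pi)$, so that $\nu\ge1/2$ by (15) or (16). Then (18) is equation (6) for $h$. It can also be written $(t^{2\nu}\omega')'=t^{2\nu}\omega/4$ for $t>0$, whence
$$\omega(t)=1+\frac14\int_0^t\!\!\int_0^s(r/s)^{2\nu}\omega(r)\,dr\,ds.$$
By Gronwall's lemma this equation has only one continuous solution. Lemma 3.2 then shows that $\varphi=\psi_\nu$.

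In both situations $h(t)\ge e^{t/2}$, which excludes case (b). So (15) holds, and $1/2\le\nu\le1$. ∎

### 3.5. End of the proofs

*Proof of Theorem 2.2(2).* Combine Propositions 3.4 and 3.5. ∎

*Proof of Theorem 2.1(2).* By the same two propositions, only $\varphi=\psi_\nu$ with $1/2\le\nu<1$ remains. For these divergences we construct a cycle of period two on $\{*,1,2\}$. Given $t,y,z>0$ and a small $\varepsilon>0$, put $\kappa:=\varepsilon^2z$ and
$$P_\alpha:=\big(1-\varepsilon(e^{-t}+y),\ \varepsilon e^{-t},\ \varepsilon y\big),\qquad P_\theta:=\big(1-\varepsilon(1+y/e),\ \varepsilon,\ \varepsilon y/e\big),$$
$$P_n:=(1-2\kappa,\ \kappa,\ \kappa).$$
Then $u=\log(p_\theta/p_\alpha)$ equals $t$ at the point $1$ and $-1$ at the point $2$. Both laws belong to the one-parameter family with statistic $u-u(*)$.

Let $K_0:=P_\theta u$, $K_1:=-P_\alpha u$ and $\rho:=P_\alpha h(u)$. Up to $O(\varepsilon^2)$, the numbers $u(*)$, $K_0$, $K_1$ and $1-\rho$ equal $\varepsilon\delta$, $\varepsilon k_0$, $\varepsilon k_1$ and $\varepsilon r$, where
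$$\delta=y(1-1/e)-1+e^{-t},\qquad k_0=\delta+t-y/e,$$
$$k_1=y-\delta-te^{-t},\qquad r=e^{-t}+y-\delta/2-h(-t)-yh(-1).$$

The equations (5) for the steps from $\alpha$ to $\theta$ and from $\theta$ to $\alpha$ are $F_0=0$ and $F_1=0$, where
$$F_0:=P_n[uh(-u)]-P_\alpha[uh(u)]-K_0\big(P_nh(-u)-\rho\big),$$
$$F_1:=-P_n[uh(u)]+P_\alpha[uh(u)]-K_1\big(P_nh(u)-\rho\big).$$
These functions are analytic in $(\varepsilon,y,z)$. Using $h'(0)=1/2$, we obtain

$$\frac{F_0}\varepsilon=yh(-1)-th(-t)+O(\varepsilon),\qquad\frac{F_0+F_1}{\varepsilon^2}=\Delta(y)-c_tz+O(\varepsilon),\tag{19}$$

with
$$\Delta(y):=k_0(\delta/2-r)-k_1(\delta/2+r)-\delta^2,\qquad c_t:=t\big(h(t)-h(-t)\big)+h(1)-h(-1)>0.$$

Let $y_0:=th(-t)/h(-1)$ and let $t\to\infty$. We have $y_0=o(t)$, and $y_0\to\infty$ by (8), since $\nu<1$. At $y=y_0$, the numbers $\delta$, $k_1$ and $r$ are $O(y_0)$, while $k_0\sim t$ and $\delta/2-r=y_0(h(-1)-1/e)+O(1)$. Thus
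$$\Delta(y_0)\sim t\,y_0\big(h(-1)-1/e\big),$$
and $h(-1)=\int e^{-\gamma}d\pi_\nu>1/e$. Fix $t$ with $\Delta(y_0)>0$.

At $\varepsilon=0$, the two expressions in (19) have the nondegenerate common zero $(y_0,\Delta(y_0)/c_t)$. The implicit function theorem gives positive continuous solutions $y(\varepsilon)$, $z(\varepsilon)$ of $F_0=F_1=0$. By the intermediate value theorem, $\kappa=\varepsilon^2z(\varepsilon)$ is rational along a sequence $\varepsilon\to0$, and $P_n$ is then an empirical measure. Since $h'>0$, Lemma 3.3 applies to both steps with $Q=0$. Hence $\alpha$ and $\theta$ form a cycle. ∎

*Proof of Proposition 2.3.* With $t=\log x>0$, the hypothesis reads $h(t)<g(-t)$. Up to scale, a multiplier of period two has $v_k=u_k$ or $v_k=-u_k$. Take $f=(0,t)$. In the first case, the left side of (12) is $t(h(t)-g(-t))<0$. In the second, the left side of (11) is $t(g(-t)-g(t))$, which is positive because $g(t)\le h(t)$. So there is no multiplier of period two, and Proposition 3.4 applies. ∎

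## References

[1] S. Barthelmé, N. Chopin, The Poisson transform for unnormalised statistical models, arXiv:1406.2839 (2014).

[2] M. Broniatowski, Minimum divergence estimators, maximum likelihood and exponential families, arXiv:1108.0772 (2011).

[3] M. Broniatowski, A. Keziou, Parametric estimation and tests through divergences and the duality technique, J. Multivariate Anal. 100 (2009) 16–36.

[4] M. Cherfi, Dual ϕ-divergences estimation in normal models, arXiv:1108.2999 (2011).

[5] N. Cressie, T. Read, Multinomial goodness-of-fit tests, J. Roy. Statist. Soc. Ser. B 46 (1984) 440–464.

[6] I. Goodfellow, On distinguishability criteria for estimating generative models, arXiv:1412.6515 (2014).

[7] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

[8] A. Keziou, Dual representation of ϕ-divergences and applications, C. R. Acad. Sci. Paris, Ser. I 336 (2003) 857–862.

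[9] F. Liese, I. Vajda, On divergences and informations in statistics and information theory, IEEE Trans. Inform. Theory 52 (2006) 4394–4412.

[10] J. Maas, Gradient flows of the entropy for finite Markov chains, J. Funct. Anal. 261 (2011) 2250–2292.

[11] M. Pihlaja, M. Gutmann, A. Hyvärinen, A family of computationally efficient and simple estimators for unnormalized statistical models, in: Proc. 26th Conference on Uncertainty in Artificial Intelligence, 2010.

[12] P. Seiler, J. Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, arXiv:2009.02468 (2020).

[13] N. Xu, Self-adapting noise-contrastive estimation for energy-based models, arXiv:2211.02650 (2022).

[14] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

[15] K. Zheng, Y. Chen, H. Chen, G. He, M.-Y. Liu, J. Zhu, Q. Zhang, Direct discriminative optimization: your likelihood-based visual generative model is secretly a GAN discriminator, arXiv:2503.01103 (2025).
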